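# Kleinberg's Axioms Admit $2^{\mathfrak c}$ Hierarchical Clustering Methods, but Binary Trees Force Single Linkage

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical clustering method is *admissible* if it is scale invariant, rich, consistent, and permutation invariant. Kuroda, Dreveton, Grossglauser, and Thiran proved that uncountably many methods are admissible. We sharpen their theorem to an exact count and, for methods that return binary trees, to a classification. There are exactly $2^{\mathfrak c}$ admissible methods, where $\mathfrak c=|\mathbb R|$, and exactly $\mathfrak c$ up to equality almost everywhere. Both numbers are attained by explicit, pairwise incompatible methods that cannot be refined outside a null set. In the second case the methods run in polynomial time. This abundance disappears if the output must be binary on a dense set of inputs. On five or more points, scale invariance, richness, and consistency then force the method to be single linkage applied to a fixed reweighting of the pairs, up to ties. Permutation invariance makes the weights equal. On four points, the admissible methods of this kind form, up to ties, an explicit one-parameter family.

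## 1 Introduction

Axioms let us compare clustering methods without first agreeing on what a cluster is. Kleinberg (2002) proposed three of them, scale invariance, richness, and consistency, and proved them contradictory for methods that return a partition. Kuroda et al. (2026) showed that the contradiction vanishes for methods that return a hierarchy. Uncountably many such methods satisfy the three axioms together with permutation invariance, and these are called admissible.

Their theorem leaves the size of the class undetermined. It also allows a method to comply by leaving much of the tree unresolved, whereas the usual agglomerative and divisive algorithms return a binary tree unless they meet a tie. Among the classical linkage rules that Kuroda et al. tested, only single linkage was admissible. This leads to the following question.

> *How many methods satisfy the axioms, and which of them resolve the data into a binary tree?*

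Our first result gives the exact number, $2^{\mathfrak c}$. The methods that attain it follow one rule: a set is a cluster if each of its proper parts attracts some other point of the set more strongly than any outsider. No admissible method can add a cluster to them, except on a null set of ties. Kuroda et al. obtained maximal admissible methods from Zorn's lemma and asked for explicit ones. Our construction answers this away from ties.

Our second and principal result is a classification. On at least five points, a method that satisfies the three axioms and is binary on a dense set of inputs is a weighted single linkage, up to ties. We assume no symmetry, continuity, locality, or order invariance, and nothing about how the tree is computed. The failure of the other linkage rules is therefore shared by every other symmetric way of building binary trees. Five points are necessary, and we determine all admissible exceptions on four.

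Earlier characterizations of single linkage use merge heights and maps between data sets (Carlsson and Mémoli, 2010), or assume that only the minimum spanning tree matters (Zadeh and Ben-David, 2009). Section 6 compares them with ours.

### 1.1 Definitions and Notation

Let $\mathcal X=\{1,\dots,n\}$ with $n\ge4$. A *pair* is a two-element set, written $xy$. A *dissimilarity* $d$ assigns a positive value $d(xy)=d_{xy}$ to each pair, with no triangle inequality. Dissimilarities form an open subset of Euclidean space, to which the words *open*, *dense*, and *null* refer. We write $A+x$ and $A-x$ for adding and removing a point, and $A\times B$ for the pairs joining disjoint sets $A$ and $B$.

Two sets *cross* if they intersect and neither contains the other. A *hierarchy* is a family of nonempty sets, its *clusters*, that contains $\mathcal X$ and all singletons and has no two crossing members. It is *binary* if each non-singleton cluster has exactly two children. We use three elementary facts about a binary hierarchy.

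- Every nonempty set outside it crosses one of its clusters.
- If a cluster is the disjoint union of three clusters, then the union of two of them is a cluster.
- It contains a pair. If it contains only one, its non-singleton clusters form a chain with one member of each size.

A *method* $T$ maps dissimilarities to hierarchies, and is *binary* if all its outputs are. We say that $T'$ *refines* $T$, and write $T\sqsubseteq T'$, if $T(d)\subseteq T'(d)$ for all $d$. Two methods are *incompatible* if they return crossing clusters on some input.

For $C\subsetneq\mathcal X$ with $|C|\ge2$, let $\operatorname{diam}(C)$ be the largest value inside $C$, and $\operatorname{sep}(C)$ the smallest value on $C\times(\mathcal X\setminus C)$. Let $b(C)$ be the least $r$ such that the pairs inside $C$ of value at most $r$ connect $C$. We call $C$ *separated* if $\operatorname{diam}(C)<\operatorname{sep}(C)$.

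The *single-linkage* hierarchy $T_{\rm SL}(d)$ consists of the components of the graphs $\{xy:d_{xy}\le r\}$ as $r$ varies. Thus $C\in T_{\rm SL}(d)$ exactly when $b(C)<\operatorname{sep}(C)$. This hierarchy is binary when the values of $d$ are distinct. For positive weights $\gamma$ on the pairs, put $T^\gamma_{\rm SL}(d)=T_{\rm SL}(\gamma d)$, with the product taken entrywise.

All these notions also apply with a subset $V\subseteq\mathcal X$ as the ground set.

### 1.2 Structure of the Paper

Section 2 states the results. Section 3 gives the construction, Section 4 proves the classification, and Section 5 treats four points. Sections 6 and 7 discuss earlier work and remaining questions. The appendices contain the proofs that are not given in the text.

## 2 From Achievability to Classification

### 2.1 The Achievability Theorem

Given a partition $\mathcal C$ of the ground set, $d'$ is a *$\mathcal C$-strengthening* of $d$ if $d'\le d$ inside blocks and $d'\ge d$ between blocks.

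**Definition 1** (Kuroda et al., 2026). A method $T$ is

1. *scale invariant* if $T(\beta d)=T(d)$ for all $d$ and all $\beta>0$;
2. *partition rich* if each partition is contained in $T(d)$ for some $d$;
3. *partition consistent* if, for each partition $\mathcal C\subseteq T(d)$, we have $\mathcal C\subseteq T(d')$ for all $\mathcal C$-strengthenings $d'$ of $d$;
4. *permutation invariant* if relabeling the input relabels the output in the same way.

It is *admissible* if all four hold. It is *strongly admissible* if, in addition, it maps each ultrametric to the hierarchy of its balls.

We call $T$ a *Kleinberg method* if it satisfies the first three axioms.

**Theorem 2** (Kuroda et al., 2026, Sections 2.2 and 4.3). *The admissible methods are uncountable in number. Each is refined by a maximal admissible method, and there are uncountably many pairwise incompatible maximal ones.*

### 2.2 Main Results

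A permutation invariant method cannot be binary on the constant input. We therefore ask for binary outputs only on a dense set.

**Definition 3.** A method is *decisive* if its output is binary on a dense set of inputs. An admissible method $T$ is *essentially maximal* if there is a closed null set outside which all admissible refinements of $T$ agree with $T$.

**Theorem 4** (Exact achievability). *Let $n\ge4$.*

1. *There are exactly $2^{\mathfrak c}$ admissible methods. An explicit family of $2^{\mathfrak c}$ of them are pairwise incompatible, strongly admissible, and essentially maximal. There are also $2^{\mathfrak c}$ pairwise incompatible maximal admissible methods.*
2. *Up to equality almost everywhere, there are exactly $\mathfrak c$ admissible methods. This number is attained by strongly admissible, essentially maximal methods $T_\lambda$, $\lambda>0$, each computable with polynomially many arithmetic operations and comparisons. Any two of them return crossing clusters on a nonempty open set.*

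**Theorem 5** (Classification). *Let $n\ge5$.*

1. *A Kleinberg method $T$ is decisive if and only if $T^\gamma_{\rm SL}\sqsubseteq T$ for some positive weights $\gamma$. In that case $T(d)=T_{\rm SL}(\gamma d)$ whenever $\gamma d$ has distinct values.*
2. *The weights are unique up to a common factor, and every choice of weights occurs for some binary Kleinberg method.*
3. *An admissible method is decisive if and only if it refines $T_{\rm SL}$.*

The last assertion can be restated as follows.

**Corollary 6.** *Let $n\ge5$. An admissible method that omits even one single-linkage cluster on one input is non-binary on a nonempty open set of inputs.*

### 2.3 Basic Consequences of the Axioms

Write $d\le_C d'$ if $d'\le d$ on the pairs inside $C$ and $d'\ge d$ on all other pairs. Parts (b) and (c) of the next lemma are due to Kuroda et al. (2026, Appendix D.2). We include their short proofs.

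**Lemma 7.** *Let $T$ be a Kleinberg method on $V$, and let $C\subsetneq V$ with $|C|\ge2$.*

- *(a) If $C\in T(d)$ and $d\le_C d'$, then $C\in T(d')$.*
- *(b) Suppose that $C$ and $V\setminus C$ both belong to $T(d)$. If $d'\le d$ inside $C$ and $d'\ge d$ on $C\times(V\setminus C)$, then $C\in T(d')$.*
- *(c) There is $K>0$ such that $C\in T(d)$ whenever $\operatorname{sep}(C)\ge K\operatorname{diam}(C)$.*
- *(d) The open set $G_T$ of inputs at which $T$ is locally constant has null complement, and so is dense.*
- *(e) Let $S$ be a method for which every set $\{d:D\in S(d)\}$ is open. If $S(d)\subseteq T(d)$ on a dense set, then $S\sqsubseteq T$.*

*Proof.* (a) Apply consistency to the partition formed by $C$ and the singletons outside it.

(b) Lower $d$ to $\min(d,d')$ inside $V\setminus C$. Consistency keeps $C$ in the output, and (a) then applies.

(c) Choose $d_0$ with $C,V\setminus C\in T(d_0)$, and put $K=\max d_0/\min d_0$. Rescale $d$ so that $\operatorname{diam}(C)=\min d_0$, and use (b).

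(d) Use the coordinates $\log d$. Let $U=\{d:C\in T(d)\}$, and let $v$ equal $-1$ inside $C$ and $1$ elsewhere. If $d$ is in the closure of $U$, then by (a), $d+tv$ is interior to $U$ for all $t>0$. Each line parallel to $v$ thus meets $\partial U$ at most once, so $\partial U$ is null by Fubini's theorem. Outside these finitely many boundaries, $T$ is locally constant.

(e) If $D\in S(d)$, the set of $d'\le_D d$ with $D\in S(d')$ has nonempty interior. Hence it contains an input $d'$ with $D\in T(d')$. Apply (a). ∎

We often use (a) without comment.

## 3 Explicit Construction of Essentially Maximal Methods

### 3.1 Attraction Methods

Fix $\lambda>0$ and any function $h:[0,1]\to\mathbb R$. For a nonempty set $I$ and a point $a\notin I$, let $r_1\le r_2$ be the two smallest values on $I\times\{a\}$, with $r_2=\infty$ if $|I|=1$. Define the *attraction* and the *key* of $a$ by
$$
\pi(I,a)=\frac1{r_1}+\frac\lambda{r_2},\qquad \kappa(I,a)=\bigl(\pi(I,a),\,h(r_1/r_2)\bigr).
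$$
Keys are ordered lexicographically, so $h$ only breaks ties.

**Definition 8.** A nonempty set $C$ belongs to $T_{\lambda,h}(d)$ if, for each nonempty $I\subsetneq C$, all maximizers of $\kappa(I,\cdot)$ over $\mathcal X\setminus I$ lie in $C$. We write $T_\lambda$ for the method with $h=0$.

**Proposition 9.**

1. *Each $T_{\lambda,h}$ is strongly admissible and essentially maximal.*
2. *Each $T_\lambda$ is computable with polynomially many arithmetic operations and comparisons.*
3. *If $\lambda\ne\lambda'$, then $T_\lambda$ and $T_{\lambda'}$ return crossing clusters on a nonempty open set.*
4. *If $h(1)=h'(1)=0$ and $h(\sigma)>0>h'(\sigma)$ for some $\sigma\in(0,1)$, then $T_{\lambda,h}$ and $T_{\lambda,h'}$ are incompatible.*

The proof is in Appendix A.

### 3.2 Counting Admissible Methods

*Proof of Theorem 4.* There are $\mathfrak c$ inputs and finitely many hierarchies, hence at most $2^{\mathfrak c}$ methods. There are $2^{\mathfrak c}$ functions $h$ that vanish at $0$ and $1$ and take values $\pm1$ elsewhere. By Proposition 9, the corresponding methods $T_{1,h}$ form the required family. Their maximal refinements, provided by Theorem 2, remain pairwise incompatible.

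By Lemma 7(d), an admissible method is determined almost everywhere by the interiors of its finitely many level sets. Euclidean space has $\mathfrak c$ open subsets, so there are at most $\mathfrak c$ methods up to equality almost everywhere. Proposition 9 gives the rest. ∎

## 4 The Structure of Decisive Methods

In this section and in Appendix B, $n\ge5$, and we replace dissimilarities and weights by their logarithms. Inputs are then arbitrary real functions on pairs, and scale invariance reads $T(d+t)=T(d)$ for constants $t$. Likewise $T^\gamma_{\rm SL}(d)=T_{\rm SL}(d+\gamma)$, and Lemma 7(c) applies once $\operatorname{sep}(C)-\operatorname{diam}(C)$ is large enough.

Sections 4.1 and 4.2 concern a fixed *binary* Kleinberg method $T$. Lemmas 10–15 are proved in Appendix B.

### 4.1 Restrictions and Weights

Sending the points outside a subset far away produces a method on that subset.

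**Lemma 10.** *There are binary Kleinberg methods $T_V$ on the sets $V\subseteq\mathcal X$ with $|V|\ge2$, such that $T_{\mathcal X}=T$ and*
$$
C\subseteq V\subseteq W,\quad C\in T_W(d)\quad\Longrightarrow\quad C\in T_V(d).\tag{1}
$$

Here and below, an input is restricted to $V$ before $T_V$ is applied. The weights can be read off from the restrictions to three points.

**Lemma 11.** *There is a real function $\gamma$ on pairs such that, after each $T_V$ is replaced by $d\mapsto T_V(d-\gamma)$, the following hold.*

- *(a) If a pair $P$ belongs to $T_V(d)$, then $d(P)\le d(Q)$ for each pair $Q\subseteq V$ meeting $P$.*
- *(b) A pair whose value is strictly the smallest in $V$ belongs to $T_V(d)$.*

We make this replacement from now on. The new $T_V$ are still binary Kleinberg methods satisfying (1).

### 4.2 From Separated Sets to Single Linkage

For $m\ge4$, consider the statement
$$
(H_m):\qquad T_{\rm SL}\sqsubseteq T_U\quad\text{for all }U\subseteq\mathcal X\text{ with }2\le|U|<m.
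$$
Lemma 7(c) guarantees only the sets that are separated by a large margin. The main step is to remove that margin. If a separated set is rejected, we move its points away from the outside one at a time while keeping it rejected, until Lemma 7(c) is violated.

**Lemma 12.** *Assume $(H_m)$ and $|V|=m\ge4$. Every separated set $D\subsetneq V$ with $|D|\ge3$ belongs to $T_V(d)$.*

Pairs need a different argument. This is the only step that uses $n\ge5$.

**Lemma 13.** *Assume $(H_m)$ and $|V|=m\ge4$. Every separated pair in $V$ belongs to $T_V(d)$.*

For a binary method, the separated sets force all the other single-linkage clusters.

**Lemma 14.** *A binary Kleinberg method that always returns all separated sets refines $T_{\rm SL}$.*

### 4.3 Proof of the Classification

The last ingredient passes from decisive methods to binary ones.

**Lemma 15.** *Every decisive Kleinberg method $T$ agrees on $G_T$ with a binary Kleinberg method.*

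*Proof of Theorem 5.* First let $T$ be binary. Lemma 11(b) gives $(H_4)$, and Lemmas 12–14 show that $(H_m)$ implies $(H_{m+1})$. Taking $V=\mathcal X$ and undoing the replacement gives $T^\gamma_{\rm SL}\sqsubseteq T$.

If $T$ is only decisive, Lemma 15 gives $T^\gamma_{\rm SL}(d)\subseteq T(d)$ on $G_T$, and Lemma 7(e) extends this to all $d$. Conversely, if $T^\gamma_{\rm SL}\sqsubseteq T$ and $d+\gamma$ has distinct values, then $T^\gamma_{\rm SL}(d)$ is binary and therefore equals $T(d)$. This proves part 1.

Suppose that $T$ refines both $T^\gamma_{\rm SL}$ and $T^{\gamma'}_{\rm SL}$, with $\gamma-\gamma'$ nonconstant. Then some intersecting pairs $P,Q$ satisfy
$$\gamma'(Q)-\gamma'(P)<\gamma(Q)-\gamma(P).$$
Choose $d(P)-d(Q)$ strictly between these numbers, and make all other values large. Then $P$ is the smallest pair for $d+\gamma$, and $Q$ is the smallest for $d+\gamma'$. Both belong to $T(d)$, although they cross. This proves uniqueness.

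Given $\gamma$, insert the pairs one at a time in increasing order of $d+\gamma$, breaking ties by a fixed order. Return all components that appear. This method is binary and scale invariant, and it is rich because it refines $T^\gamma_{\rm SL}$. It returns $C$ exactly when $C$ is connected by internal pairs that precede every pair leaving $C$. Strengthening a partition with block $C$ preserves this condition. This proves part 2.

Finally, let $T$ be permutation invariant and refine $T^\gamma_{\rm SL}$. It also refines $T^{\gamma'}_{\rm SL}$ for each relabeling $\gamma'$ of $\gamma$. By uniqueness $\gamma-\gamma'$ is constant, and its entries sum to zero. So $\gamma$ is invariant under relabeling, hence constant. This proves part 3. ∎

## 5 Extension to Four Points

We return to positive dissimilarities and take $n=4$. For a pair $P$ and a point $x\notin P$, put $d(P,x)=\min_{v\in P}d_{vx}$.

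**Definition 16.** For $0<\eta\le1$, let $F_\eta(d)$ consist of $\mathcal X$, the singletons, and the following sets:

- each pair $P$ whose value is strictly the smallest, or which satisfies $d(P)<\eta\operatorname{sep}(P)$;
- each triple $\mathcal X-z$ that can be written as $P+x$ with
$$
d(P)<\operatorname{sep}(\mathcal X-z),\qquad d(P,x)<d(P,z),\qquad \eta\,d(P,x)<d_{xz}.\tag{2}
$$

For $\eta=1$ this is single linkage. For $\eta<1$, the second pair in a balanced tree must be separated by a margin.

**Theorem 17.** *Let $n=4$. The methods $F_\eta$ are admissible, decisive, and pairwise incompatible. An admissible method is decisive if and only if it refines one of them.*

The proof is in Appendix C. The argument for equal weights in Section 4.3 also works for $n=4$. Hence, for $\eta<1$, the method $F_\eta$ refines no weighted single linkage, and the bound $n\ge5$ in Theorem 5 is sharp.

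## 6 Related Work

The framework is that of Kuroda et al. (2026). They build a continuum of incompatible methods from the stable clusters of Bryant and Berry (2001), whose recognition is NP-hard. Theorem 4 raises the number of incompatible methods to the largest possible value, and supplies a continuum of them that are both tractable and essentially maximal. Kuroda et al. also exclude several linkage rules by counterexamples, and ask which further axioms would narrow the class. Theorems 5 and 17 show that decisiveness does so.

Axiomatic treatments of single linkage go back to Jardine and Sibson (1971). Carlsson and Mémoli (2010) characterize it through the behavior of merge heights under distance-nonincreasing maps. Zadeh and Ben-David (2009) fix the number of clusters, and assume order invariance and dependence on the minimum spanning tree alone. Ackerman and Ben-David (2016) characterize the class of linkage methods by locality and outer consistency. Our outputs carry no heights, and the ground set is fixed. The form of locality that we need, property (1), is derived from the axioms.

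Theorem 5 resembles Roberts' (1979) characterization of implementable choice rules as affine maximizers. The thresholds in the proof of Lemma 11 follow a technique from that literature; see Lavi, Mu'alem, and Nisan (2009). Monotone point-to-set linkages and their greedy orderings appear in Kempner, Mirkin, and Muchnik (1997). Defining a cluster by a condition on all its proper subsets is also an established idea, used by Luccio and Sami (1969) and by Bryant and Berry (2001). Definition 8 combines these two ideas.

## 7 Conclusion

There are as many admissible methods as there are maps from dissimilarities to hierarchies. Yet on five or more points, each of them either agrees with single linkage away from ties or returns a non-binary tree on an open set of inputs.

Two questions remain. We have not described the maximal refinements of our methods on the ties themselves, where their existence still rests on Zorn's lemma. Our proofs also use the full domain of dissimilarities, and do not settle the classification for methods defined only on metrics.

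## Appendix A. Proofs for Section 3

We prove Proposition 9. Write $T=T_{\lambda,h}$.

**Admissibility.** The root and the singletons satisfy Definition 8. If $C,D\in T(d)$ crossed, a maximizer for $I=C\cap D$ would lie in both sets but outside $I$, which is impossible. So $T(d)$ is a hierarchy. Scale and permutation invariance are immediate.

Lowering values on $I\times\{a\}$ either increases $\pi(I,a)$ strictly or leaves $r_1$ and $r_2$ unchanged. It therefore cannot decrease the key, whatever $h$ is. Now strengthen a partition with block $C$, and let $\emptyset\ne I\subsetneq C$. The keys of points in $C\setminus I$ do not decrease, and those of points outside $C$ do not increase. Hence $T$ is consistent.

If $C$ is separated, each point of $C\setminus I$ has a larger attraction than each point outside $C$. So $T$ returns all separated sets, and in particular is rich.

For an ultrametric, all nontrivial balls are separated and hence returned. Any other returned set $C$ crosses no ball. It is therefore a union of at least two, but not all, children of some ball $B$. Let $I$ be one of the children inside $C$. All points of $B\setminus I$ have the same key, and this key is maximal. Some of these points lie outside $C$, a contradiction. Thus $T$ is strongly admissible.

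**Creating a cluster.** We use the following observation.

> $(*)$ Suppose that $z$ is the unique maximizer of $\kappa(I,\cdot)$ and that all nearest neighbors of $z$ lie in $I$. If the values inside $I$ are made small enough, then $I+z$ is returned.

To prove it, check Definition 8 for each nonempty $J\subsetneq I+z$. The cases $J=I$ and $J=\{z\}$ are the two hypotheses. Every other $J$ contains one point of $I$ and misses another. The attraction of the missed point tends to infinity as the values inside $I$ tend to zero, while the attractions of points outside $I+z$ stay fixed.

**Essential maximality.** Let $N$ be the set of inputs with $\pi(I,a)=\pi(I,z)$ for some $I$ and some distinct $a,z\notin I$. It is closed. In the coordinates $1/d$ it lies in finitely many hyperplanes, so it is null.

Suppose that an admissible $T'$ refines $T$, that $d\notin N$, and that $C\in T'(d)\setminus T(d)$. For some nonempty $I\subsetneq C$, the unique maximizer $z$ lies outside $C$. Make the values $d_{za}$ with $a\notin I+z$ large, and the values inside $I$ small. This does not alter $\kappa(I,\cdot)$, and $T'$ still returns $C$. By $(*)$, $T$ returns $I+z$, and so does $T'$. But $I+z$ crosses $C$. This proves part 1.

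**Computation.** Let $h=0$. Starting from $\{x\}$, repeatedly add a point of maximum attraction. By Definition 8, each cluster containing $x$ is an initial segment of this order. This leaves at most $n^2$ candidates.

To test a candidate $C$, perform one run for each $z\notin C$ and each $S\subseteq C$ of size one or two. Start with $J=S$. While some $a\in C\setminus J$ has $\pi(J,a)>\pi(S,z)$, add it to $J$. We claim that $C$ is a cluster exactly when all runs reach $C$.

Attraction is nondecreasing in its first argument. If a run stops at $J\ne C$, then
$$\pi(J,a)\le\pi(S,z)\le\pi(J,z)\qquad\text{for all }a\in C\setminus J,$$
so $C$ is not a cluster. Conversely, let $z\notin C$ be a maximizer for some $I\subsetneq C$, and let $S$ consist of $\min(2,|I|)$ points of $I$ nearest to $z$. For $S\subseteq J\subseteq I$ and $a\in C\setminus I$, we have
$$\pi(J,a)\le\pi(I,a)\le\pi(I,z)=\pi(S,z).$$
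This run never leaves $I$. There are $O(n^3)$ runs per candidate, which proves part 2.

**Incompatibility.** Fix $\sigma\in(0,1)$ and $I=\{1,2\}$. Set
$$d_{13}=d_{23}=1,\qquad d_{14}=s,\qquad d_{24}=s/\sigma.$$
Make $d_{12}$ very small and all remaining values very large. The attractions of $3$ and $4$ to $I$ are equal exactly when
$$s=s_\lambda:=\frac{1+\lambda\sigma}{1+\lambda}.$$
By $(*)$, the method returns $\{1,2,4\}$ if $s<s_\lambda$, and $\{1,2,3\}$ if $s>s_\lambda$.

The number $s_\lambda$ is strictly decreasing in $\lambda$. Choosing $s$ strictly between $s_\lambda$ and $s_{\lambda'}$ makes $T_\lambda$ and $T_{\lambda'}$ return crossing clusters. For $h=0$, membership is given by strict inequalities between continuous functions, so the crossing persists nearby. This proves part 3.

For part 4, take $s=s_\lambda$. Then $h$ selects $\{1,2,4\}$, and $h'$ selects $\{1,2,3\}$. ∎

## Appendix B. Proofs for Section 4

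All inputs in this appendix are in logarithmic coordinates.

### B.1 Proof of Lemma 10

Given $d$ on $V$, let $d^M$ extend it to $\mathcal X$ by the value $M$ on all new pairs. The family $\{C\in T(d^M):C\subseteq V\}$ increases with $M$ by Lemma 7(a), so it is eventually constant. Define $T_V(d)$ to be its final value. It contains $V$ by Lemma 7(c), and so is a binary hierarchy on $V$.

Scale invariance follows from $(d+t)^{M+t}=d^M+t$. Consistency follows by completing a partition of $V$ with the singletons outside $V$.

For $d$ on $W$ and $C\subseteq V\subseteq W$, we have $d^M\le_C(d|_V)^M$ when $M$ is large. This gives (1). Richness follows from (1) with $W=\mathcal X$. ∎

### B.2 Proof of Lemma 11

**Thresholds.** For distinct intersecting pairs $P,Q$, define
$$\theta(P,Q)=\sup\{d(P)-d(Q):P\in T_{P\cup Q}(d)\}.$$
The set is nonempty by richness. By (1), whenever $P\cup Q\subseteq V$,
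$$P\in T_V(d)\quad\Longrightarrow\quad d(P)-d(Q)\le\theta(P,Q).\tag{3}$$

Suppose that $P\in T_{P\cup Q}(d)$ and $Q\in T_{P\cup Q}(e)$. Translate so that $d(Q)=e(Q)$. If $d(P)>e(P)$, raising $e$ sufficiently on the third pair gives an input $f$ with $d\le_P f$ and $e\le_Q f$. Its output would contain the crossing pairs $P$ and $Q$. Hence $d(P)-d(Q)\le e(P)-e(Q)$. It follows that the thresholds are finite and that
$$\theta(P,Q)+\theta(Q,P)\le0.\tag{4}$$

Let $P_1,P_2,P_3$ be distinct and pairwise intersecting, so that they form a triangle or a star. We claim that
$$\theta(P_1,P_2)+\theta(P_2,P_3)+\theta(P_3,P_1)\ge0.\tag{5}$$
Otherwise, choose values with $d(P_i)-d(P_{i+1})>\theta(P_i,P_{i+1})$ for all $i$ modulo $3$. Let $V=P_1\cup P_2\cup P_3$. In the case of a star, give the other three pairs of $V$ very large values. Then (3) excludes every pair from the binary hierarchy $T_V(d)$, which is impossible.

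Adding (5) for the two orientations of a cycle and comparing with (4) shows that both (4) and (5) are equalities.

**Weights.** By the equalities for stars, each point $x$ has a function $\gamma_x$ on the pairs containing it, with $\theta(P,Q)=\gamma_x(Q)-\gamma_x(P)$. Put $\delta(x,y)=\gamma_x(xy)-\gamma_y(xy)$. This function is antisymmetric, and the equality for a triangle reads
$$\delta(x,y)+\delta(y,z)+\delta(z,x)=0.$$
Hence $\delta(x,y)=g(x)-g(y)$ for some function $g$, and
$$\gamma(xy):=\gamma_x(xy)-g(x)=\gamma_y(xy)-g(y)$$
is well defined. It satisfies $\theta(P,Q)=\gamma(Q)-\gamma(P)$. After the replacement, (3) becomes (a).

For (b), let $P=xy$ be strictly smallest. Choose $s_1,s_2$ with $d(P)<s_1<s_2$ and $s_2$ below all other values. Lower the other pairs containing $x$ to $s_1$, and the pairs not containing $x$ to $s_2$. Every pair other than $P$ now meets a strictly smaller pair. By (a), the pair in the binary output must be $P$. Lemma 7(a) carries $P$ back to $d$. ∎

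### B.3 Proof of Lemma 12

We first show that, for every input $e$ on $V$,
$$C\in T_V(e),\quad 2\le|C|\le m-2\quad\Longrightarrow\quad b(C)\le\operatorname{sep}(C).\tag{6}$$
Suppose instead that $e_{xz}<b(C)$ with $x\in C$ and $z\notin C$. By (1), $C\in T_{C+z}(e)$. Raise the other pairs containing $z$ above $e_{xz}$. This keeps $C$ in the output. In $C+z$, the single-linkage component of $x$ at level $e_{xz}$ now contains $z$ but not all of $C$. It crosses $C$, yet it is returned by $(H_m)$. This proves (6).

Now suppose that $D=\{y_1,\dots,y_k\}$ is separated, with $k\ge3$, and that $D\notin T_V(d)$. Put $B=V\setminus D$ and choose
$$\operatorname{diam}(D)=t_0<t_1<\dots<t_k<r=\operatorname{sep}(D).$$
Fix $M\ge r$. For $0\le j\le k$, let $d_j$ equal

- $t_j$ inside $D$, and $d$ inside $B$;
- $M$ on $\{y_1,\dots,y_j\}\times B$, and $r$ on the rest of $D\times B$.

We show by induction that $D\notin T_V(d_j)$. This holds for $j=0$ because $d_0\le_D d$.

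Assume it for $j-1$, and put $y=y_j$. Obtain $e$ from $d_{j-1}$ by raising $\{y\}\times(D-y)$ to $t_j$. Since $e\le_D d_{j-1}$, we have $D\notin T_V(e)$. As the output is binary, some cluster crosses $D$.

Any cluster $C$ crossing $D$ has $b(C)\ge r$ and $\operatorname{sep}(C)\le t_j$. By (6), it has size $m-1$. Thus $V-z\in T_V(e)$ for some $z\in D$. The two children of $V-z$ are too small to cross $D$, and neither contains $D$. They are therefore $D-z$ and $B$.

If $z\ne y$, then $b(D-z)=t_j$. But a third point of $D$ lies at value $t_{j-1}$ from $z$, so $\operatorname{sep}(D-z)\le t_{j-1}$. This contradicts (6). Hence $V-y\in T_V(e)$.

Raise $\{y\}\times B$ to $M$, obtaining $e'$. Then $V-y\in T_V(e')$, so the crossing set $D$ is not in $T_V(e')$. Since $d_j\le_D e'$, we get $D\notin T_V(d_j)$, completing the induction.

In $d_k$, the set $D$ has diameter $t_k$ and separation $M$. For large $M$, this contradicts Lemma 7(c). ∎

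### B.4 Proof of Lemma 13

Let $P$ be a pair with $s=d(P)<r=\operatorname{sep}(P)$.

**The case $m\ge5$.** Let $e$ equal $s$ on $P$, $(s+r)/2$ inside $V\setminus P$, and $r$ elsewhere. Then $P\in T_V(e)$ by Lemma 11(b), and $V\setminus P\in T_V(e)$ by Lemma 12. Lemma 7(b) gives $P\in T_V(d)$.

**The case $m=4$.** For distinct points $u,v,a,w$ of any $W\subseteq\mathcal X$, and any input $f$,
$$\max(f_{uw},f_{vw})<\min(f_{ua},f_{va})\quad\Longrightarrow\quad\{u,v,a\}\notin T_W(f).\tag{7}$$
Otherwise, restrict to these four points by (1), lower $f_{uv}$, and raise $f_{aw}$. The cluster $\{u,v,a\}$ survives. The crossing set $\{u,v,w\}$ becomes separated, and is returned by Lemma 12. This proves (7).

Name the points so that $V=\{1,2,3,4\}$ and $P=34$, and suppose that $P\notin T_V(d)$. Since $n\ge5$, we can take $W=V+5$. We measure values in units of $(r-s)/6$ and translate $d$ so that $s=2$ and $r=8$. Define $e$ on $W$ by

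| pairs | $12$ | $34$ | $35,\ 45$ | $13,\ 23$ | $14,\ 24,\ 15,\ 25$ |
|---|---|---|---|---|---|
| value | $1$ | $2$ | $3$ | $7$ | $8$ |

By Lemma 11, $T_W(e)$ contains $12$, and the only other pair it could contain is $34$. If it contained $34$, then (1) and Lemma 7(b) would give $P\in T_V(d)$. So $12$ is its only pair, and its non-singleton clusters form a chain.

By (7) with $w=3$, the triple in this chain is $\{1,2,3\}$. The next cluster is $U=\{1,2,3,v\}$ with $v\in\{4,5\}$. Let $w$ now denote the remaining point.

Obtain $e'$ from $e$ by lowering $3v$ to $0$ and all of $\{1,2\}\times\{3,v\}$ to $4$. These pairs lie inside $U$, so $U\in T_W(e')$. Also $3v\in T_W(e')$, by Lemma 11(b). Since $e'_{3w},e'_{vw}\le3$, implication (7) excludes $\{3,v,1\}$ and $\{3,v,2\}$. The output is binary, so it contains $12$.

By (1) and scale invariance, both $12$ and $3v$ belong to $T_U(e'+3)$. The input $e'+3$ has value $3$ on $3v$ and value $7$ between these two pairs. The input $e$ has value at most $3$ on $3v$ and at least $7$ between them. Lemma 7(b) gives $3v\in T_U(e)$. But (1) also gives $\{1,2,3\}\in T_U(e)$, and these clusters cross. ∎

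### B.5 Proof of Lemma 14

Let $S$ be the method and $V$ its ground set. We prove by induction on $|D|$, for all inputs at once, that $D\in T_{\rm SL}(d)$ implies $D\in S(d)$. Singletons and the root are always returned, and single-linkage pairs are separated. So assume $3\le|D|<|V|$, and put $B=V\setminus D$.

By Lemma 7(a), we may raise values inside $D$ and lower the others. First raise those inside $D$ slightly, making them distinct while keeping $s:=b(D)<\operatorname{sep}(D)$. Deleting the largest pair from the minimum spanning tree of $D$ splits it into single-linkage clusters $D_1$ and $D_2$, numbered so that $|D_1|\ge2$. The smallest value on $D_1\times D_2$ is $s$.

Choose $s<r_2<r_1\le\operatorname{sep}(D)$. Lower $D_i\times B$ to $r_i$ for $i=1,2$, and lower the values inside $B$ to at most $s$. The sets $D_1,D_2$ are returned by induction. The set $B$ is returned because it is separated or a singleton. Hence one of $D$, $D_1\cup B$, and $D_2\cup B$ is returned. Suppose that $D_i\cup B$ is, and let $j$ be the other index.

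*Case $|D_j|\ge2$.* Take $x\in D_i$ and $z\in D_j$ with $d_{xz}=s$. Raise every other pair meeting $D_j$ above $s$. This preserves $D_i\cup B$. It also makes $D_i+z$ a single-linkage cluster smaller than $D$, which is returned by induction. These two clusters cross.

*Case $|D_j|=1$.* Then $i=1$ and $D_2=\{z\}$. Raise $\{z\}\times D_1$ to at least $r_1$. This preserves $D_1\cup B$. Now $B+z$ has diameter $r_2$ and separation $r_1$, so it is returned. Again the two clusters cross.

Both cases are impossible, so $D$ is returned. ∎

### B.6 Proof of Lemma 15

The set $G=G_T$ is open and dense. Since $T$ is decisive, it is binary throughout $G$. The translates $G-d$, together with the open balls centered at $0$, have the finite intersection property. Let $\mathcal U$ be an ultrafilter containing them all. There are finitely many hierarchies, so for each $d$ a unique hierarchy $T^*(d)$ satisfies
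$$\{v:T(d+v)=T^*(d)\}\in\mathcal U.$$
It is binary because $G-d\in\mathcal U$. It equals $T(d)$ for $d\in G$ because $\mathcal U$ contains all small balls.

For any $d$ and $d'$, there is a single $v$ with $T^*(d)=T(d+v)$ and $T^*(d')=T(d'+v)$. Adding $v$ to both inputs preserves their difference. So $T^*$ inherits scale invariance and consistency.

Finally, if a partition $\mathcal C$ is contained in $T(d)$, the $\mathcal C$-strengthenings of $d$ have nonempty interior and meet $G$. Hence $T^*$ is rich. ∎

## Appendix C. Proofs for Section 5

### C.1 Properties of $F_\eta$

**The output is a hierarchy.** Each selected pair is separated, so no two selected pairs cross.

Let $\mathcal X-z=P+x$ satisfy (2). A pair crossing it has the form $yz$, and is not smallest because $d(P)<d_{yz}$. If $y\in P$, it is not separated. If $y=x$, then $\eta\operatorname{sep}(xz)\le\eta\,d(P,x)<d_{xz}$. So $yz$ is not selected.

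Suppose that a second triple $\mathcal X-z'$ satisfies (2), with pair $P'$. If $z'\in P$ and $z\in P'$, the first inequalities give $d(P)<d(P')<d(P)$. If neither holds, then $P=P'$, and the second inequalities contradict each other. Otherwise, by symmetry, $z'\notin P$ and $z\in P'$. Then
$$d(P')<d(P,z')<d(P,z)\le d(P'),$$
again a contradiction.

**The axioms hold.** Both invariances are clear. Richness follows by giving the blocks very small internal values. The defining inequalities are preserved by strengthening a partition with one non-singleton block.

If two complementary pairs are selected, they have the same separation. A pair with the larger or equal value is not strictly smallest, so it satisfies $d(P)<\eta\operatorname{sep}(P)$. Then both pairs do, and strengthening preserves this.

**Generic inputs.** Let $d$ have distinct values and smallest pair $P$. Name the other points so that $d(P,x)<d(P,z)$. Then $F_\eta(d)$ contains $P$, together with
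$$xz\quad\text{if }d_{xz}<\eta\,d(P,x),\qquad\qquad P+x\quad\text{if }d_{xz}>\eta\,d(P,x).\tag{8}$$
So $F_\eta$ and its refinements are decisive. Choosing $d_{xz}/d(P,x)$ strictly between $\eta$ and $\eta'$ shows that $F_\eta$ and $F_{\eta'}$ are incompatible.

### C.2 Completion of the Proof of Theorem 17

Let $T$ be admissible and decisive. Call an input *regular* if it has distinct values and a binary output. Regular inputs are dense. Below, $P$ is a pair and $\mathcal X=P+x+z$.

**Step 1: two exclusion rules.** Let $C\in T(d)$ with $|C|\ge2$, and let $y\in C$ and $w\notin C$. Then
$$d_{vy}<d_{vw}\quad\text{for some }v\in C-y.\tag{9}$$
Otherwise, raise each such $d_{vw}$ to $d_{vy}$, and raise all remaining pairs not inside $C$ to one large value. The new input is invariant under exchanging $y$ and $w$, so its output contains the crossing sets $C$ and $C-y+w$.

In particular, every returned pair is separated. A strictly smallest pair is always returned. To see this, repeat the proof of Lemma 11(b) with a nearby regular input in which $d(P)$ is slightly raised.

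Next, suppose that $P+x\in T(d)$ and that $e\le d$ on $P\times\{x\}$. Then

- (i) if $e\ge d$ on $P\times\{z\}$, we have $P+z\notin T(e)$;
- (ii) if $e_{xz}\ge d_{xz}$, we have $\{P,xz\}\not\subseteq T(e)$.

To prove these, lower $d$ on $P$ to $\min(d,e)$. Also raise it to $\max(d,e)$, on $xz$ for (i) and on $P\times\{z\}$ for (ii). The result keeps $P+x$. It is also a strengthening of $e$ for the partition $\{P+z,\{x\}\}$ or $\{P,xz\}$, respectively. Each of these partitions has a block crossing $P+x$.

**Step 2: a pair can only absorb its nearer point.** We claim that $P+x\in T(d)$ implies $d(P,x)\le d(P,z)$. Otherwise, label the points so that $P=12$, $x=3$, $z=4$, and $d_{14}<d(P,3)$. Choose a regular $e$ with
$$d_{14}<e_{14}<e_{12}<e_{13}<e_{23}<d(P,3),\qquad \max d<e_{24}<e_{34}.$$
Its only separated pair is $14$, so $T(e)$ contains $\{1,2,4\}$ or $\{1,3,4\}$. The first contradicts (i). The second contradicts (9) with $y=3$ and $w=2$.

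Thus, for a regular input labeled as in (8), the output contains $P$ and exactly one of $xz$ and $P+x$.

**Step 3: the threshold.** Define
$$\eta=\inf\{d_{xz}/d(P,x):P+x\in T(d)\}.$$
By permutation invariance, this does not depend on the labeling. Raising $P\times\{z\}$ preserves $P+x$ and makes $\operatorname{sep}(xz)=d(P,x)$. Since $xz$ crosses $P+x$, Lemma 7(c) gives $\eta>0$.

There are regular inputs arbitrarily close to a constant for which $d_{12}<d_{13}$ are the two smallest values. There $34$ is not separated, so $\{1,2,3\}$ is returned. Hence $\eta\le1$.

Let $d$ be regular and labeled as in (8). If $d_{xz}<\eta\,d(P,x)$, then $xz$ is returned, by the definition of $\eta$ and Step 2. Suppose that $d_{xz}>\eta\,d(P,x)$ and that $xz$ is nevertheless returned. Relabel and rescale so that $P=12$, $x=3$, $z=4$, and $d(P,3)=d_{13}=1$. Then $\eta<d_{34}<1$.

Choose $\rho>1$ with $\eta\rho<d_{34}$, and a regular $e$ with
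$$\eta\rho<e_{12}<e_{34}<d_{34},\qquad 1<e_{13}<e_{14}<\rho,\qquad e_{23},e_{24}>\max(\rho,\max d).$$
By Step 2, $T(e)$ contains $12$ and one of $\{1,2,3\}$ and $34$.

If it contains $\{1,2,3\}$, then (ii), with $d$ and $e$ exchanged, contradicts $\{12,34\}\subseteq T(d)$.

So it contains $34$. Since $e_{12}/\rho>\eta$, there is an input $f$ with
$$\{1,3,4\}\in T(f),\qquad \min(f_{13},f_{14})=\rho,\qquad f_{12}<e_{12}.$$
Applying (ii) to $f$ and $e$, with $P=34$, $x=1$, and $z=2$, contradicts $\{12,34\}\subseteq T(e)$.

Therefore $T$ obeys (8) on regular inputs, and agrees with $F_\eta$ on a dense set. Membership in $F_\eta(d)$ is an open condition, so Lemma 7(e) gives $F_\eta\sqsubseteq T$. ∎
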